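# Nearly Tight Query Bounds for the Sinkhorn-Robust Bellman Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Sester and Zhang showed that robust $Q$-iteration over Sinkhorn balls with radius $\varepsilon$ and regularisation $\delta$ converges at the rate $\gamma^k$. We study how far this rate can be improved by methods that access the model only by evaluating the robust Bellman operator for value functions, with unrestricted computation in between. Let $\rho=\varepsilon/\delta$ and $H=1/(1-\gamma)$, and let the optimal value function be bounded by one. We give a deterministic algorithm that attains uniform accuracy $\eta$ with $O\big((1+\rho)e^{2\rho}\log(2H)\log(2H/\eta)\big)$ evaluations. The bound does not depend on the state space and requires no mixing assumption. For $\rho\ge4$ it is nearly optimal. With fewer than $\lfloor e^{2\rho-8}\rfloor$ evaluations, even randomised methods cannot improve on $\gamma^k$ by more than a constant factor. For fixed $\rho\geq 4$ and $\eta=1-\gamma$, deterministic methods need $(\log H)^{2-o(1)}$ evaluations.

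## 1 Introduction

Distributionally robust Markov decision processes (MDPs) guard against model error by optimising against the worst transition law in an ambiguity set. They are usually solved by iterating a robust Bellman operator. Each application requires a worst-case problem to be solved at every state, so the number of applications is a basic measure of cost.

Lu, Sester and Zhang [10] develop this approach on continuous state spaces, using the Sinkhorn balls of Wang, Gao and Xie [15]. They prove that exact iteration has error at most $\gamma^k$ times the initial error. Accuracy $\eta$ therefore costs about $H\log(1/\eta)$ applications, where $H=1/(1-\gamma)$. This estimate holds for arbitrary ambiguity sets. It does not use a distinctive feature of their model: all balls are regularised against one prior $\nu$, so every admissible transition law has relative entropy at most $\rho=\varepsilon/\delta$ with respect to $\nu$.

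In this paper we show that this feature allows the dependence on the horizon to be reduced from linear to polylogarithmic, and we identify the price. One might expect it to be $e^{\rho}$, the largest possible number of mutually singular transition laws. Up to logarithmic factors, it is $e^{2\rho}$.

### 1.1 Contributions

We normalise the optimal value function to be bounded by one, and count only evaluations of the Bellman operator for value functions.

1. We give a deterministic algorithm that uses $O\big((1+\rho)e^{2\rho}\log(2H)\log(2H/\eta)\big)$ evaluations under the assumptions of [10], and that tolerates inexact evaluations (Corollary 3.3).
2. For $\rho\ge4$, we prove a lower bound for randomised methods (Theorem 4.1). For $\gamma\ge1/2$ and $\eta\le1/36$, the complexity is then $\min\{H,e^{2\rho}\}\log(1/\eta)$ up to powers of $\log(2H)$.
3. We show that the square of the logarithm is necessary for deterministic methods, up to iterated logarithms, even for fixed $\rho\ge4$ (Theorem 4.2 and Corollary 4.3).
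4. The algorithm needs only a Doeblin condition with constant below $1/2$ (Theorem 3.2). We show that $1/2$ cannot be replaced by a larger number (Corollary 4.4).

### 1.2 Related Literature

Goyal and Grand-Clément [6] and Lee and Ryu [8] prove lower bounds for accelerated value iteration under a span condition on the iterates. We impose no such condition. Moreover, hard instances based on deterministic chains have length at most $e^\rho$ in our setting, so they cannot give the exponent $2\rho$.

The closest upper bound is due to Chen, Li and Yannakakis [1]. On $n$ states, the journal version of their algorithm approximates the fixed point of a supremum-norm contraction with $O(n\log(H/\eta))$ evaluations. Later work improves the running time [5, 14] and gives lower bounds for general contractions [17]. The upper bounds in this line of work grow with the number of states, and give nothing on a continuous state space. To our knowledge, ours is the first bound for this model that is both independent of the state space and polylogarithmic in $H$. It does not follow from ergodicity, since the reference kernel may have two absorbing states as soon as $\rho\ge\log2$.

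We use the balanced query points of [1]. We obtain them as medians and combine them with multiplicative weights [9], as in noisy binary search [3]. Representing a value function by its values at random states goes back to Rust [13]. Our lower bounds use resisting oracles [12], random hidden chains [16], Lipschitz extension [11] and the representation of monotone maps as game operators [7]. The nested search in Theorem 4.2 is similar in spirit to that of [4]. The new ingredients are the repair step of Section 3.1, the search over all tuples of states at once, and the hard instances.

Section 2 fixes the setting. Section 3 presents the algorithm and Section 4 the lower bounds. Section 5 concludes, and Section 6 contains the proofs.

## 2 Setting and Preliminaries

### 2.1 Sinkhorn-Robust Markov Decision Processes

Let $\mathcal X\subseteq\mathbb R^d$ be closed, let $\nu$ be a probability measure on $\mathcal X$, and let $\varepsilon,\delta>0$ and $\gamma\in(0,1)$. Writing $\Pi$ for the set of couplings, define

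$$W_\delta(P_1,P_2)=\inf_{\pi\in\Pi(P_1,P_2)}\Big\{\int\|x-y\|\,d\pi+\delta\,\mathrm{KL}(\pi\mid P_1\otimes\nu)\Big\},\qquad \mathcal B(P_1)=\{P:W_\delta(P_1,P)\le\varepsilon\}.$$

A *model* consists of a finite action set $A$, a reference kernel $\widehat P$ and a reward $r(x,a,y)$ that satisfy the assumptions of [10]:

- $\widehat P(x,a)$ has a finite first moment and is Wasserstein-1 continuous in $(x,a)$;
- $\widehat P(x,a)\in\mathcal B(\widehat P(x,a))$ for all $(x,a)$;
- $r$ is bounded, continuous, and Lipschitz in $(x,a)$ uniformly in $y$.

Let $B(\mathcal X)$ be the space of bounded Borel functions with the supremum norm $\|\cdot\|$. The robust Bellman operator is

$$\mathcal T_\delta v(x)=\max_{a\in A}\ \inf_{P\in\mathcal B(\widehat P(x,a))}\mathbb E_{Y\sim P}\big[r(x,a,Y)+\gamma v(Y)\big].$$

By [10, Sections 2 and 6.1], it preserves bounded continuous functions, and its fixed point is the optimal robust value $V_\delta$. The operator $\mathcal H_\delta$ of $Q$-iteration maps $Q$ to the infimum above, as a function of $(x,a)$, with $v=\max_aQ(\cdot,a)$. Thus $Q$-iteration iterates $\mathcal T_\delta$. Conversely, one application of $\mathcal H_\delta$ turns an approximation of $V_\delta$ into an equally good approximation of the optimal $Q$ function.

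### 2.2 The Query Problem

A *method* knows $\mathcal X,\nu,\varepsilon,\delta,\gamma$ and that $\|V_\delta\|\le1$. It adaptively submits functions $c\in B(\mathcal X)$, receives the functions $\mathcal T_\delta c$, and finally outputs some $v\in B(\mathcal X)$. Its error is $\|v-V_\delta\|$. All other computation, including integration against $\nu$, is free. A *randomised method* is a random choice among countably many deterministic methods.

Let $K(\rho,\gamma,\eta)$ be the least $k$ such that, for all $\mathcal X$, $\nu$ and $\varepsilon/\delta=\rho$, some deterministic method with $k$ evaluations has error at most $\eta$ on every model with $\|V_\delta\|\le1$. Plain iteration gives $K\le\lceil H\log(1/\eta)\rceil$.

Throughout, $\eta\in(0,1)$, and $C$ denotes an absolute constant that may change between occurrences. We write $\operatorname{clip}(y;L,U)=\min\{U,\max\{L,y\}\}$, applied pointwise to functions. We shall use the following elementary fact:

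$$\text{if } [L,U] \text{ meets an interval } I \text{ and } y\in I, \text{ then } \operatorname{clip}(y;L,U)\in I. \tag{2.1}$$

### 2.3 A Doeblin Condition

The next definition is a non-linear version of Doeblin's condition for Markov chains [2].

**Definition 2.1.** Let $\beta,\theta\in(0,1)$. A map $T:B(\mathcal X)\to B(\mathcal X)$ satisfies $D(\beta,\theta)$ if, for all $v,w\in B(\mathcal X)$ and $q,\Delta\ge0$,

$$\|v-w\|\le q+\Delta\ \text{ and }\ \nu(|v-w|>q)\le\beta\quad\Longrightarrow\quad\|Tv-Tw\|\le\gamma(q+\theta\Delta).$$

Taking $\Delta=0$ shows that such a map is a $\gamma$-contraction.

**Proposition 2.2.** *For every model, $\mathcal T_\delta$ maps $B(\mathcal X)$ into itself and satisfies $D(\beta,\theta)$ with $\beta=e^{-2\rho-3}$ and $\theta=(\rho+1)/(2\rho+3)$.*

## 3 The Accelerated Algorithm

In this section, $T$ satisfies $D(\beta,\theta)$ with $\theta<1/2$ and has fixed point $V$. Put $\Lambda=1/(1-2\theta)$. An evaluation at $c$ may return any Borel function within a known distance $\xi\ge0$ of $Tc$.

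We first describe one stage, which starts from a bound $\|V\|\le R$. Its parameters are

$$m=\lceil8H^2\rceil,\quad h=R/m,\quad\tau=h+\Lambda\xi,\quad n=\lceil3/\beta\rceil,\quad J=\lceil\Lambda\log m\rceil,\quad M=\lceil7n\log(2m+1)\rceil.$$

### 3.1 Repairing a Query

A guess $c$ based on finitely many states may be very poor on a set of small prior mass, and this set can affect $Tc$ everywhere. The following routine removes that effect without locating the set.

> **Repair$(c)$.** Set $c^0=c$ and $\Delta_0=2R$. For $j=0,\dots,J$, let $w^j$ be an evaluation of $T$ at $c^j$, and set
> $$\tau_j=\theta\Delta_j+\xi,\qquad c^{j+1}=\operatorname{clip}(c;\,w^j-\tau_j,\,w^j+\tau_j),\qquad\Delta_{j+1}=2\tau_j.$$
> Return $w^J$.

It is always the original function $c$ that is clipped.

**Lemma 3.1.** *Let $\|c\|\le R$. For every $q\ge0$ with $\nu(|c-V|>q)\le\beta$, the output $w$ of Repair$(c)$ satisfies $\|w-V\|\le\gamma q+\tau$.*

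### 3.2 Searching over Tuples of States

Let $\Gamma=\{-R,-R+h,\dots,R\}$. For $\mathbf x\in\mathcal X^n$, write $f(\mathbf x)=(f(x_1),\dots,f(x_n))$. For every $\mathbf x$, the algorithm keeps a probability vector $\omega(\mathbf x,\cdot)$ on $\Gamma^n$, which represents a belief about $V(\mathbf x)$. This vector depends on $\mathbf x$ only through the cells of a finite partition of $\mathcal X$ that contain $x_1,\dots,x_n$.

> **Algorithm 1 (one stage).** Start with the trivial partition and uniform $\omega_1$. For $t=1,\dots,M$:
>
> 1. Among functions that are constant on cells, choose a minimiser $c_t$ of
> $$F_t(c)=\int\sum_{z\in\Gamma^n}\omega_t(\mathbf x,z)\,\|z-c(\mathbf x)\|_\infty\,\nu^n(d\mathbf x),$$
> together with subgradients $g_t(\mathbf x,z)$, as in Lemma 6.1.
> 2. Compute $w_t=\text{Repair}(c_t)$ and $s_t=\operatorname{sgn}(w_t-c_t)\,\mathbf 1\{|w_t-c_t|>h+\tau\}$.
> 3. Refine the partition by the values of $s_t$, and set
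> $$\omega_{t+1}(\mathbf x,z)\propto\omega_t(\mathbf x,z)\big(1+\tfrac12\langle g_t(\mathbf x,z),s_t(\mathbf x)\rangle\big).$$
>
> Return the pointwise lower median of $w_1,\dots,w_M$.

The full algorithm starts from $v=0$ and $R=1$. It applies Algorithm 1 to the map $f\mapsto T(v+f)-v$, adds the output to $v$, and replaces $R$ by $R/(2H)+2H\Lambda\xi$. It does this $\lceil\log(1/\eta)/\log(2H)\rceil$ times.

### 3.3 Convergence Guarantees

**Theorem 3.2.** *Let $T$ satisfy $D(\beta,\theta)$ with $\theta<1/2$, and let $\|V\|\le1$. The algorithm uses at most $C\Lambda\beta^{-1}\log(2H)\log(2H/\eta)$ evaluations and returns $v$ with $\|v-V\|\le\eta+4\Lambda H\xi$.*

**Corollary 3.3.** *Consider a model with $\|V_\delta\|\le1$.*

*(i) After at most $C(1+\rho)e^{2\rho}\log(2H)\log(2H/\eta)$ evaluations of accuracy $\xi$, the error is at most $\eta+4(2\rho+3)H\xi$.*

*(ii) For every $\gamma$, a function with $\|\mathcal T_\delta v-v\|\le\eta$ can be found with at most $C(1+\rho)e^{2\rho}\log^2(2/\eta)$ exact evaluations.*

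The error floor in (i) exceeds the floor $H\xi$ of approximate fitted iteration in [10] only by a factor of order $1+\rho$.

## 4 Lower Bounds

A law with relative entropy $\rho$ can put half of its mass on a set of prior mass about $e^{-2\rho}$. If this set is hidden, its contribution can cancel that of the other half. Our first hard instance uses one such set to defeat each query.

**Theorem 4.1.** *Let $\rho\ge4$, $N=\lfloor e^{2\rho-8}\rfloor$ and $k\ge1$. There is a finite $\mathcal X\subset\mathbb R$ with uniform prior such that every randomised method with $k$ evaluations has, on some model with $\|V_\delta\|\le1$ and with probability at least $0.9$, error at least*

$$\tfrac16\,\gamma^k\,(11N)^{-\lfloor k/N\rfloor}.$$

All configurations in [10, Section 4] have $\rho\ge10$. For such parameters, the worst-case rate $\gamma^k$ is optimal up to a factor of six for the first $160{,}000$ evaluations.

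**Theorem 4.2.** *Let $\rho\ge4$, $\gamma\ge3/4$ and $k\ge1$, and suppose that $\ell=\lfloor\log H/\log(4\log(ek))\rfloor\ge1$. There are a finite $\mathcal X\subset\mathbb R$ and a prior such that every deterministic method with $k$ evaluations has error at least $\frac14(9\ell)^{-\lceil k/\ell\rceil}$ on some model with $\|V_\delta\|\le1$.*

In both theorems the action set and the reward depend on the method. If all queries have norm at most one, the rewards are bounded by $4$.

**Corollary 4.3.** *Let $\rho\ge4$.*

*(i) For $\gamma\ge1/2$ and $\eta\le1/36$,*

$$C^{-1}\min\Big\{H,\frac{e^{2\rho}}{\rho}\Big\}\ \le\ \frac{K(\rho,\gamma,\eta)}{\log(1/\eta)}\ \le\ C\min\big\{H,\ \rho e^{2\rho}\log^2(2H)\big\}.$$

*The two bounds differ by a factor $O(\log^4(2H))$.*

*(ii) For fixed $\rho$ and $\gamma\to1$, we have $K(\rho,\gamma,1-\gamma)=(\log H)^{2-o(1)}$.*

By contrast, $O(\log H)$ evaluations suffice in (ii) on any fixed finite state space [1].

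**Corollary 4.4.** *Let $\theta\in(1/2,1)$, $\beta=(2\theta-1)/4$ and $k\ge1$. On some finite state space, every deterministic method with $k$ evaluations has error at least $\gamma^k/6$ for some map that satisfies $D(\beta,\theta)$ and has a fixed point of norm at most one.*

An evaluation of $\mathcal H_\delta$ reveals the value of every action, so it may be more informative than one of $\mathcal T_\delta$. A simple adversary argument shows that exponential dependence on $\rho$ remains necessary.

**Proposition 4.5.** *Let $k+3\le e^{\rho-1}$. On a space of $k+3$ states, every deterministic method with $k$ evaluations of $\mathcal H_\delta$ has error at least $\gamma^{k+1}/2$ on some model with one action, rewards in $\{0,1\}$ and $\|V_\delta\|=1$.*

## 5 Conclusion

The common prior in the Sinkhorn model of [10] permits convergence at a rate that depends only logarithmically on the horizon. For $\rho\ge4$ and up to logarithmic factors, this improves on plain iteration exactly when the horizon exceeds $e^{2\varepsilon/\delta}$.

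Our results concern the number of evaluations. The convex programs in Algorithm 1 are very large, and we make no claim about running time. For methods that evaluate $\mathcal H_\delta$, we have only shown that the dependence on $\rho$ lies between $e^\rho$ and about $e^{2\rho}$. We also do not know whether Theorem 4.2 extends to randomised methods.

## 6 Auxiliary Results and Proofs

### 6.1 Auxiliary Results

Recall that the subdifferential of $\|\cdot\|_\infty$ at $u\in\mathbb R^n$ is the convex hull of the signed unit vectors $\sigma e_i$, $\sigma=\pm1$, with $\sigma u_i=\|u\|_\infty$.

**Lemma 6.1.** *In Algorithm 1, $F_t$ has a minimiser $c_t$ with $\|c_t\|\le R$. There are subgradients $g_t(\mathbf x,z)$ of $\|\cdot\|_\infty$ at $z-c_t(\mathbf x)$, depending on $\mathbf x$ only through its cells, such that*

$$\int\sum_z\omega_t(\mathbf x,z)\langle g_t(\mathbf x,z),f(\mathbf x)\rangle\,\nu^n(d\mathbf x)=0\qquad\text{for all }f\in B(\mathcal X). \tag{6.1}$$

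*Proof.* The function $F_t$ is a finite sum of convex functions of finitely many variables. Clipping $c$ to $[-R,R]$ does not increase it, so it has a global minimiser in this box. The condition $0\in\partial F_t(c_t)$, with the sum and chain rules, gives subgradients that satisfy (6.1) for all $f$ that are constant on cells. For general $f$, condition on the cells of $x_1,\dots,x_n$. This replaces $f$ by its $\nu$-average on each cell and leaves the integral unchanged. ∎

For the lower bounds we take $\rho\ge1$, a finite set $\mathcal X\subset[0,\delta]$ and $\widehat P\equiv\nu$. The product coupling gives $W_\delta(\nu,P)\le\delta+\delta\,\mathrm{KL}(P\mid\nu)$, so

$$\mathrm{KL}(P\mid\nu)\le\rho-1\quad\Longrightarrow\quad P\in\mathcal B(\nu). \tag{6.2}$$

In particular, every finite action set and every reward define a model. Let $\Phi(f)=\sup_{P\in\mathcal B(\nu)}\mathbb E_Pf$, which is subadditive. Call two pairs of functions $(c,y)$ and $(c',y')$ *compatible* if, at every state,

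$$-\gamma\Phi(c'-c)\le y-y'\le\gamma\Phi(c-c').$$

**Lemma 6.2.** *Let $(c_j,y_j)$ be finitely many pairwise compatible pairs.*

*(i) There is a model with $\mathcal T_\delta c_j=y_j$ for all $j$.*

*(ii) Suppose that $(V,V)$ is compatible with all of them and with a further pair $(c,y)$. Put*

$$L=\max_j\{y_j-\gamma\Phi(c_j-c)\},\qquad U=\min_j\{y_j+\gamma\Phi(c-c_j)\}.$$

*Then $(c,\operatorname{clip}(y;L,U))$ is compatible with $(V,V)$ and with all $(c_j,y_j)$.*

*Proof.* (i) Take the indices as actions and set $r(x,j,x')=y_j(x)-\gamma c_j(x')$. Then $\mathcal T_\delta c=\max_j\{y_j-\gamma\Phi(c_j-c)\}$. At $c=c_i$, every term is at most $y_i$, and the $i$-th term equals $y_i$.

(ii) For compatible pairs $(c',y')$ and $(c'',y'')$, subadditivity gives $y'-\gamma\Phi(c'-c)\le y''+\gamma\Phi(c-c'')$. Hence, at every state, $[L,U]$ is non-empty and meets $[V-\gamma\Phi(V-c),\,V+\gamma\Phi(c-V)]$. The latter interval contains $y$. By (2.1), the clipped value lies in both intervals, which is the claim. ∎

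If $\|V\|\le1$, $\|c_j\|\le1$ and $(c_j,y_j)$ is compatible with $(V,V)$, then $\|y_j\|\le3$. The reward in (i) is then bounded by $4$, as claimed in Section 4.

### 6.2 Proofs

**Proof of Proposition 2.2.** Let $P$ belong to one of the balls. The transport cost is non-negative, so data processing gives $\mathrm{KL}(P\mid\nu)\le\rho$, as noted in [10, Section 6.1]. Applying data processing to the indicator of a Borel set $E$ gives

$$P(E)\log(1/\nu(E))\le\rho+\log2, \tag{6.3}$$

with $P(E)=0$ if $\nu(E)=0$. Hence $\nu(E)\le\beta$ implies $P(E)\le\theta$. The implication in Definition 2.1 now follows from $|\mathcal T_\delta v-\mathcal T_\delta w|\le\gamma\sup_P\mathbb E_P|v-w|$.

For $v\in B(\mathcal X)$, Lusin's theorem gives continuous $v_j$ with $\|v_j\|\le\|v\|$ and $\nu(v_j\ne v)\to0$. By (6.3), $\mathcal T_\delta v_j\to\mathcal T_\delta v$ uniformly. Thus $\mathcal T_\delta v$ is bounded and continuous. ∎

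**Proof of Lemma 3.1.** Let $G=\{|c-V|\le q\}$. We show by induction that

$$|c^j-V|\le q\ \text{ on }G,\qquad\|c^j-V\|\le q+\Delta_j.$$

This holds for $j=0$. If it holds for $j$, then $D(\beta,\theta)$ gives

$$\|w^j-V\|\le\gamma q+\tau_j. \tag{6.4}$$

So $[w^j-\tau_j,w^j+\tau_j]$ meets $[V-q,V+q]$ at every state. By (2.1), $|c^{j+1}-V|\le q$ on $G$. Moreover, $\|c^{j+1}-w^j\|\le\tau_j$ gives $\|c^{j+1}-V\|\le q+2\tau_j$. This completes the induction.

Finally, $\tau_0\le R+\xi$, $\tau_{j+1}=2\theta\tau_j+\xi$ and $2\theta=1-1/\Lambda$. Hence $\tau_J\le Re^{-J/\Lambda}+\Lambda\xi\le\tau$, and (6.4) proves the lemma. ∎

**Proof of Theorem 3.2.** Consider one stage. Let $\bar V$ be a Borel rounding of $V$ to $\Gamma$ with $\|\bar V-V\|\le h/2$, and define

$$\Psi_t=\int\log\omega_t(\mathbf x,\bar V(\mathbf x))\,\nu^n(d\mathbf x).$$

Then $\Psi_1=-n\log(2m+1)$ and $\Psi_t\le0$. By (6.1), the normalising constant in step 3 has mean one under $\nu^n$. By Jensen's inequality its logarithm has non-positive mean, so

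$$\Psi_{t+1}-\Psi_t\ge\int\log\Big(1+\tfrac12\big\langle g_t(\mathbf x,\bar V(\mathbf x)),s_t(\mathbf x)\big\rangle\Big)\,\nu^n(d\mathbf x). \tag{6.5}$$

The inner product always lies in $[-1,1]$.

Let $q_t$ be the least $q\ge0$ with $\nu(|c_t-V|>q)\le\beta$. The set $E_t=\{|c_t-V|\ge q_t\}$ has prior mass at least $\beta$. Hence, with $\nu^n$-probability at least $1-e^{-3}>0.95$, some coordinate of $\mathbf x$ lies in $E_t$.

Fix such an $\mathbf x$, and let $(\sigma,i)$ satisfy $\sigma(\bar V-c_t)(x_i)=\|(\bar V-c_t)(\mathbf x)\|_\infty$. This norm is at least $q_t-h/2$, so $\sigma(V-c_t)(x_i)\ge q_t-h$. Lemma 3.1 then gives

$$\sigma(w_t-c_t)(x_i)\ge(1-\gamma)q_t-(h+\tau).$$

In particular, $\sigma s_t(x_i)\ge0$. Call round $t$ *far* if $(1-\gamma)q_t>2(h+\tau)$. In a far round we even have $\sigma s_t(x_i)=1$.

The subgradient in (6.5) is a convex combination of such vectors $\sigma e_i$. Therefore every round changes $\Psi$ by at least $-0.05\log2>-0.035$, and a far round increases it by at least $0.95\log\frac32-0.05\log2>0.35$. If at least half of the rounds were far, the total increase would exceed $0.15M>n\log(2m+1)$, which is impossible.

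Thus more than half of the rounds are not far. In each of these, Lemma 3.1 and $\gamma H=H-1$ give

$$\|w_t-V\|\le2\gamma H(h+\tau)+\tau\le2H(h+\tau)\le\frac R{2H}+2H\Lambda\xi.$$

The pointwise median satisfies the same bound.

Translation preserves $D(\beta,\theta)$, so after $S$ stages the error is at most $(2H)^{-S}+4H\Lambda\xi$. Each stage uses $M(J+1)\le C\Lambda\beta^{-1}\log^2(2H)$ evaluations, and there are at most $\log(2H/\eta)/\log(2H)$ stages. ∎

**Proof of Corollary 3.3.** Part (i) is Theorem 3.2 with the constants of Proposition 2.2, for which $\Lambda=2\rho+3$.

For (ii) we damp the operator, as in [1]. Put $\alpha=\eta/4$. The map $(1-\alpha)\mathcal T_\delta$ satisfies $D(\beta,\theta)$ with $1-\alpha$ in place of $\gamma$. Its fixed point $V'$ obeys $\|V'-V_\delta\|\le(1-\alpha)\|V'-V_\delta\|+\alpha$. Hence $\|V'-V_\delta\|\le1$, and both $V'$ and $\mathcal T_\delta V'$ have norm at most $2$. It follows that $\|\mathcal T_\delta V'-V'\|\le2\alpha$. After rescaling by two, Theorem 3.2 finds $v$ with $\|v-V'\|\le\alpha$ within the stated budget. Then $\|\mathcal T_\delta v-v\|\le4\alpha$. ∎

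**Proof of Theorem 4.1.** Let $b\ge20(128k+1)$ be a multiple of $8$, and put $m=16Nb$. Identify $\mathcal X$ with $\{+1,-1\}\times\{1,\dots,m\}$. Set

$$\kappa=\frac{\gamma N}{N+1},\qquad\lambda=\frac{\kappa^N}{4N},\qquad R_s=\frac{\lambda^s}2.$$

Write each $t\in\{1,\dots,k+1\}$ as $t=sN+i$ with $1\le i\le N$, and call $s$ the stage of $t$.

*Step 1: the hidden fixed point.* Draw blocks $B_1,\dots,B_{k+1}$ in order. The block $B_t$ is uniform among the $b$-element subsets of $\{1,\dots,m\}$ that avoid the earlier blocks of its stage. The blocks of one stage cover at most $m/16$ indices. Define

$$u_s(\sigma,j)=\begin{cases}\sigma(1-2\kappa^{i-1})&\text{if }j\text{ lies in the }i\text{-th block of stage }s,\\ \sigma&\text{if }j\text{ lies in no block of stage }s.\end{cases}$$

Put $V=\sum_sR_su_s$ and $V_{<s}=\sum_{s'<s}R_{s'}u_{s'}$. Since $\lambda\le1/4$, we have $\|V\|\le1$ and

$$\|V-V_{<s}-R_su_s\|\le2\lambda R_s. \tag{6.6}$$

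For $t=sN+i$, let $\tilde u_t(\sigma,j)$ equal $u_s(\sigma,j)$ if $j$ lies in one of the first $i$ blocks of stage $s$, and $\sigma(1-\kappa^i)$ otherwise. Then $\|u_s-\tilde u_t\|\le\kappa^i$, because $|\kappa^i-2\kappa^{l-1}|\le\kappa^i$ for $l>i$. The function $w_t=V_{<s}+R_s\tilde u_t$ depends only on $B_1,\dots,B_t$, and

$$\|V-w_t\|\le R_s(\kappa^i+2\lambda). \tag{6.7}$$

*Step 2: the operator.* For a function $f$ on $\mathcal X$, define three kinds of averages:

- $\mathrm{mid}_\pm(f)$ averages the values of $f(\pm1,\cdot)$ after the $m/4$ largest and the $m/4$ smallest are discarded;
- $\mathrm{top}_t(f)$ averages the $b/8$ largest values of $f(+1,\cdot)$ on $B_t$;
- $\mathrm{low}_t(f)$ averages the $b/8$ smallest values of $f(-1,\cdot)$ on $B_t$.

Put $\phi_t^+=\frac12(\mathrm{mid}_++\mathrm{low}_t)$ and $\phi_t^-=\frac12(\mathrm{mid}_-+\mathrm{top}_t)$, and

$$U_tc=w_t+\gamma\phi_t^+(c-V_{<s}),\qquad L_tc=w_t+\gamma\phi_t^-(c-V_{<s}).$$

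Define $T=T_1$ by the backward recursion

$$T_{k+1}c=V+\gamma\,\mathbb E_\nu(c-V),\qquad T_tc=\operatorname{clip}(T_{t+1}c;\,L_tc,\,U_tc). \tag{6.8}$$

The functionals $\phi_t^\pm$ are continuous and piecewise linear. Each piece is the expectation under a law whose density with respect to $\nu$ equals $2$ on $m/2$ states, $128N$ on $b/8$ other states, and zero elsewhere. Let $\mathcal P$ consist of all such laws together with $\nu$. Integrating along segments gives $\phi_t^\pm(f)-\phi_t^\pm(f')\le\max_{P\in\mathcal P}\mathbb E_P(f-f')$. Inequalities of this form are preserved by maxima and minima, so

$$Tc-Tc'\le\gamma\max_{P\in\mathcal P}\mathbb E_P(c-c')\qquad\text{for all }c,c'. \tag{6.9}$$

Next, $\mathrm{mid}_\pm(u_s)=\pm1$, and therefore $\phi_t^\pm(u_s)=\pm\kappa^{i-1}$. Also $\gamma\kappa^{i-1}=\kappa^i(1+1/N)\ge\kappa^i+4\lambda$. By (6.6) and (6.7),

$$\pm\gamma\phi_t^\pm(V-V_{<s})\ge R_s(\gamma\kappa^{i-1}-2\lambda)\ge\|V-w_t\|.$$

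Hence $L_tV\le V\le U_tV$ for all $t$, and (6.8) gives $TV=V$.

*Step 3: one block per query.* Fix a deterministic method. Consider a simulated run in which the $t$-th query $c_t$ is answered by (6.8) with $T_tc_t$ replaced by $U_tc_t$. This answer depends only on $B_1,\dots,B_t$. Hence $f=c_t-V_{<s}$ depends only on $B_1,\dots,B_{t-1}$.

Condition on these blocks. Among the indices of the $m/4$ largest values of $f(+1,\cdot)$, with ties broken in a fixed way, at least $3m/16$ remain available for $B_t$. The number of them that fall in $B_t$ is hypergeometric, with mean at least $3b/16$ and variance at most $b/4$. By Chebyshev's inequality, it is at least $b/8$ except with probability $64/b$. In that case $\mathrm{top}_t(f)\ge\mathrm{mid}_+(f)$. Likewise, $\mathrm{low}_t(f)\le\mathrm{mid}_-(f)$ except with probability $64/b$.

When both inequalities hold, we have $U_tc_t\le L_tc_t$, and so $T_tc_t=U_tc_t$. Thus the simulated run equals the run against $T$, except with probability at most $128k/b$.

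The simulated output depends only on $B_1,\dots,B_k$. Write $k+1=sN+i$, so that $s=\lfloor k/N\rfloor$. There are at least $b$ equally likely choices of $B_{k+1}$, and any two give fixed points at distance $2R_s\kappa^{i-1}$. The output is at distance less than $R_s\kappa^{i-1}$ from at most one of them. Hence, with probability at least $1-(128k+1)/b\ge0.95$, the error against $T$ is at least

$$R_s\kappa^{i-1}\ge\frac12\Big(\frac{\gamma^N}{4eN}\Big)^s\frac{\gamma^{i-1}}e\ge\frac16\gamma^k(11N)^{-s}.$$

*Step 4: realisation by a model.* Given a randomised method, choose finitely many of its deterministic components with total probability at least $0.95$. By Step 3 and averaging, there is a choice of blocks for which the chosen components that incur the stated error have total probability at least $0.95^2>0.9$. Fix these blocks.

Every $P\in\mathcal P$ has $\mathrm{KL}(P\mid\nu)\le\frac12\log(256N)\le\rho-1$. By (6.2) and (6.9), all pairs $(c,Tc)$ are pairwise compatible. Apply Lemma 6.2(i) to $V$ and to the finitely many queries that the chosen components make against $T$. The resulting model has $V_\delta=V$ and gives the same answers as $T$. ∎

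**Proof of Theorem 4.2.** Let $\mathcal X$ consist of two states $o,p$ of prior mass $1/4$ each, and $k$ pairs of states in which each state has mass $1/(4k)$. Put $\theta=1/\log(ek)$. By (6.2), $\mathcal B(\nu)$ contains the point masses at $o$ and $p$. It also contains every law with mass $1-\theta$ at $p$ and mass $\theta$ at one paired state, since such a law has relative entropy at most $\log4+\theta\log k\le3$.

Write $t=s\ell+i$ with $1\le i\le\ell$, and call $s$ the stage of query $t$ and of pair $t$. Put

$$S=\lceil k/\ell\rceil,\qquad R_s=\tfrac14(9\ell)^{-s},\qquad a_i=(\theta/4)^{i-1}.$$

The definition of $\ell$ gives $1-\gamma\le a_{\ell+1}$.

During the run, an adversary chooses nested intervals $I_s=[z_s-R_s,z_s+R_s]$, $0\le s\le S$, with $z_0=0$. It also chooses opposite signs $\sigma(x)$ within each pair. At the end, every $z\in I_S$ defines a candidate fixed point of norm at most one:

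$$V^z(o)=0,\qquad V^z(p)=z,\qquad V^z(x)=z-z_s/2+\sigma(x)a_iR_s\quad\text{for }x\text{ in pair }s\ell+i.$$

*The adversary.* Let $c$ be query $t=s\ell+i$. In pair $t$, give the sign $+1$ to a state where $c$ is smallest. Let $\bar c$ be the average of $c$ on this pair, and put

$$F=(1-\theta)c(p)+\theta(\bar c+z_s/2),\qquad u_t=c(p)-c(o).$$

Call $x$ *active* if $x=p$ or if $x$ lies in a pair of stage at most $s$. For active $x$ we can write $V^z(x)=z+d(x)+\zeta(x)$. Here $d(x)$ is already determined, and $\zeta(x)$ is zero or a term whose sign has not yet been chosen, so $|\zeta(x)|\le a_{i+1}R_s$. Propose

$$y(x)=\begin{cases}\gamma c(o)&\text{if }x=o,\\ d(x)+\gamma F+(1-\gamma)z_s&\text{if }x\text{ is active},\\ \gamma c(o)+u_t/2&\text{otherwise.}\end{cases}$$

Answer with $\operatorname{clip}(y;L,U)$, where $L$ and $U$ are formed from the earlier queries and answers as in Lemma 6.2(ii). The first query is answered by $y$ itself.

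At the end of stage $s$, choose $z_{s+1}$ within $R_s-R_{s+1}$ of $z_s$ and at distance at least $7R_{s+1}$ from every $u_t$ of that stage. This is possible because $18\ell-2>14\ell$.

*Compatibility.* Fix $z\in I_S$ and write $V=V^z$. We check that every proposal $(c,y)$ is compatible with $(V,V)$. The two laws supported on $p$ and one state of pair $t$ give

$$\Phi(c-V)\ge F-z+\theta a_iR_s,\qquad\Phi(V-c)\ge z-F+\theta a_iR_s.$$

At an active state, the required inequalities therefore follow from

$$|y(x)-V(x)-\gamma(F-z)|=|(1-\gamma)(z_s-z)-\zeta(x)|\le2a_{i+1}R_s\le\gamma\theta a_iR_s.$$

At the other states, it suffices that $y(x)-V(x)$ lies between

$$\gamma(c-V)(o)=\gamma c(o)\qquad\text{and}\qquad\gamma(c-V)(p)=\gamma c(o)+\gamma(u_t-z).$$

This is clear at $o$. If $x$ belongs to a later stage, then $|V(x)-z/2|\le\frac32R_{s+1}\le\frac14|u_t-z|$. So $y(x)-V(x)-\gamma c(o)$ lies between $\frac14(u_t-z)$ and $\frac34(u_t-z)$, which suffices since $\gamma\ge3/4$.

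By induction with Lemma 6.2(ii), the query–answer pairs and $(V^z,V^z)$ are pairwise compatible. By Lemma 6.2(i), for every $z\in I_S$ some model with $V_\delta=V^z$ produces this same run. For one of the two endpoints of $I_S$, the error at $p$ is at least $R_S$. ∎

**Proof of Corollary 4.3.** (i) The upper bound follows from plain iteration and Corollary 3.3. Theorem 4.1 gives

$$K\Big(\log\frac1\gamma+\frac{\log(11N)}N\Big)\ge\log\frac1{6\eta}\ge\frac12\log\frac1\eta.$$

The lower bound follows from $\log(1/\gamma)\le2/H$, $\log(11N)\le2\rho$ and $N\ge e^{2\rho-8}/2$. If $H\le e^{2\rho}/\rho$, the bounds agree up to a constant. Otherwise $\rho\le\log H$, and their ratio is at most $C\rho^2\log^2(2H)\le C\log^4(2H)$.

(ii) Corollary 3.3 gives $K=O(\log^2H)$. Apply Theorem 4.2 with $k=K$. For large $H$ we have $\log H/(C\log\log\log H)\le\ell\le\log H$. Therefore

$$K\ge\ell\Big(\frac{\log(H/4)}{\log(9\ell)}-1\Big)\ge\frac{\log^2H}{C\log\log H\cdot\log\log\log H}.$$

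This proves (ii). ∎

**Proof of Corollary 4.4.** Steps 1–3 of the proof of Theorem 4.1 are valid for every integer $N\ge1$. Take $N=k+1$. Every $P\in\mathcal P$ satisfies $P(E)\le\frac12+2\nu(E)$. By (6.9), the map $T$ satisfies $D(\beta,\theta)$, and Step 3 gives the error bound. ∎

**Proof of Proposition 4.5.** Take the uniform prior. By (6.2), the ball contains all laws. With one action, both operators equal $c\mapsto\min_y\{r(\cdot,y)+\gamma c(y)\}$.

Fix states $o$ and $y_0$, with $r(o,\cdot)=0$ and $r(y_0,\cdot)=1$. After query $c_t$, let $y_t$ minimise $c_t$ among the states not yet named. Let $y_{k+1}$ be the last state. For $j\ge1$, set $r(y_j,y)=0$ if $y\in\{y_0,\dots,y_{j-1}\}$, and $r(y_j,y)=1$ otherwise. Define a second model by changing $r(y_{k+1},y_{k+1})$ to $0$.

In both models, the answer to $c_t$ at every $y_j$ with $j>t$ is

$$\min\Big\{\gamma\min_{i\le t}c_t(y_i),\ 1+\gamma\min_{\mathcal X}c_t\Big\}.$$

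The answers at the other states depend only on states already named. So the run is well defined and is the same for both models. In both, $V_\delta(o)=0$ and $V_\delta(y_j)=\gamma^j$ for $j\le k$. The value at $y_{k+1}$ is $\gamma^{k+1}$ in the first model and $0$ in the second, so the error is at least $\gamma^{k+1}/2$ in one of them. ∎

## References

[1] X. Chen, Y. Li and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. STOC 2024; journal version 2025. arXiv:2403.19911.

[2] J. L. Doob. *Stochastic Processes*. Wiley, 1953.

[3] E. Emamjomeh-Zadeh, D. Kempe and V. Singhal. Deterministic and probabilistic binary search in graphs. STOC 2016.

[4] K. Etessami, C. Papadimitriou, A. Rubinstein and M. Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. ITCS 2020.

[5] A. Feodorov and S. Haslebacher. Faster approximate fixed points of $\ell_\infty$-contractions. arXiv:2604.01006.

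[6] V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. arXiv:1905.09963.

[7] V. N. Kolokoltsov. On linear, additive, and homogeneous operators in idempotent analysis. In *Idempotent Analysis*, AMS, 1992.

[8] J. Lee and E. K. Ryu. Accelerating value iteration with anchoring. arXiv:2305.16569.

[9] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation* 108, 1994.

[10] C. I. Lu, J. Sester and A. Zhang. Distributionally robust deep $Q$-learning. arXiv:2505.19058.

[11] E. J. McShane. Extension of range of functions. *Bulletin of the AMS* 40, 1934.

[12] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] J. Rust. Using randomization to break the curse of dimensionality. *Econometrica* 65, 1997.

[14] A. Soleymani and G. Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122.

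[15] J. Wang, R. Gao and Y. Xie. Sinkhorn distributionally robust optimization. arXiv:2109.11926.

[16] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS 2016.

[17] Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps. arXiv:2612.31196.
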